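# Transient Byzantine Faults: Optimal Learning under Arbitrary Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers hold different data, a fixed set of Byzantine workers forces an error proportional to the heterogeneity, however long training runs. We determine what remains of this barrier when faults are *transient*. An adversary controls a changing $\delta$-fraction of the workers. It may break into each worker $S$ times, and may hold each worker for at most a fraction $\rho<1/2$ of the $T$ rounds. We make no assumption on heterogeneity. Under mild conditions on the parameters, the minimax error is

$$\frac{L\Delta}{T}+\sigma^2\min\Big\{\delta,\frac ST\Big\}+\delta\rho L\Delta \qquad\text{and}\qquad \frac{LD^2}{T^2}+\sigma D\sqrt{\min\Big\{\delta,\frac ST\Big\}}+\delta\rho^2LD^2$$

for smooth non-convex and smooth convex objectives, respectively. The first rate is tight up to constants, and the second up to a factor $\log^2(1/\delta)$. The heterogeneity floor is thus replaced by a floor that depends on how long a fault can last. Our algorithms use one stochastic gradient per worker per round. The new floors hold for every protocol whose communication is subexponential in the dimension, even if faulty workers merely go offline, each at most once.

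## 1 Introduction

In Byzantine-robust learning, a server trains a model with the help of $m$ workers, some of which send arbitrary messages. With identically distributed data, the damage vanishes as training proceeds (Alistarh et al., 2018; Karimireddy et al., 2021). With heterogeneous data it does not. Suppose the local gradients have spread $\zeta^2$ and a fixed $\delta$-fraction of the workers is Byzantine. Then no method can guarantee a squared gradient norm below order $\delta\zeta^2$ (Karimireddy et al., 2022). Without a bound on heterogeneity, no nontrivial guarantee is possible.

This lower bound relies on workers that lie from the first round to the last. Dorfman, Yehya and Levy (2024) argued that real faults are often intermittent or limited in time. They analyzed switching identities for homogeneous data and left the heterogeneous case open.

In the heterogeneous case, switching has two opposite effects. It makes a worker's history unreliable, but it also means that a faulty worker eventually reports on its true data. If every worker is honest most of the time, the server can learn any single gradient by repeating its query. One might therefore expect exact convergence.

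We show that the dependence on heterogeneity does disappear, but exact convergence is still impossible. If a worker can be Byzantine for a $\rho$-fraction of the run, the error floor has order $\delta\rho L\Delta$ for non-convex objectives and $\delta\rho^2LD^2$ for convex ones. Here $L$ is the smoothness, $\Delta$ the initial gap and $D$ the initial distance. The cause of this floor differs from the static one. The objective is now identifiable, but the adversary can limit the server to about $1/\rho$ *sequential* steps of progress.

Section 3 introduces an estimator that compares each worker with its own verified gradient, and uses it to solve the non-convex case. Section 4 treats the convex case, where we use unverified gradients to search and verified gradients to build momentum. It also shows that a bound on heterogeneity is needed only when some workers are permanently faulty. Section 5 proves matching lower bounds.

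## 2 Preliminaries and Related Work

### 2.1 Problem Formulation and Assumptions

We minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\mathbb R^d$, where every $\nabla f_i$ is $L$-Lipschitz. The functions $f_i$ may be unrelated to one another. We consider two classes.

* **Non-convex:** $f(0)-\inf f\le\Delta$. The error of an output $\hat x$ is $\|\nabla f(\hat x)\|^2$.
* **Convex:** each $f_i$ is convex, and $f$ has a minimizer with $\|x^*\|\le D$. The error is $f(\hat x)-f(x^*)$.

In round $t\in[T]$, the server broadcasts a point $x_t$, and worker $i$ computes $\tilde g_{t,i}$ from a fresh independent sample of its own data.

**Assumption 2.1 (Bounded variance).** Given the past, $\tilde g_{t,i}$ has mean $\nabla f_i(x_t)$ and $\mathbb E\|\tilde g_{t,i}-\nabla f_i(x_t)\|^2\le\sigma^2$.

The adversary sees everything, including the current samples, and then chooses a set $\mathcal B_t$. The server receives $g_{t,i}=\tilde g_{t,i}$ for $i\notin\mathcal B_t$, and arbitrary vectors from the other workers.

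**Definition 2.2 ($(\delta,\rho,S)$-adversary).** The sets $\mathcal B_t$ satisfy:

* (i) $|\mathcal B_t|\le\delta m$ for every $t$;
* (ii) every worker is Byzantine in at most $\rho T$ rounds;
* (iii) the Byzantine rounds of every worker form at most $S$ intervals.

Taking $S\ge T$ allows unlimited switching. We assume that $\delta m$ is a positive integer and that $\delta\le\rho\le(1-\chi)/2$ for a fixed $\chi\in(0,1)$.

This is the natural range. If $\delta m$ workers are Byzantine in every round, then necessarily $\rho\ge\delta$. If $\rho T\ge\lceil T/2\rceil$, one worker can answer according to two different functions in the two halves of the run, and the server cannot tell which is real.

Our upper bounds need only the following averaged form of (i):

$$\text{(i}'\text{)}\qquad \sum_t\delta_t\le\delta T,\qquad \delta_t:=|\mathcal B_t|/m .$$

They therefore allow rounds in which all workers are Byzantine.

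**Notations.** We write

$$\nu:=\min\{\delta,S/T\},\qquad J:=1+\lceil\log_2(1/\delta)\rceil .$$

The Euclidean ball is $\mathbb B(c,r)$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\chi$. Algorithms know the problem parameters.

*Table 1: Error floors for non-convex objectives.*

| Work | Faults | Data | Floor |
|---|---|---|---|
| Karimireddy et al. (2022) | static | spread at most $\zeta^2$ | $\Theta(\delta\zeta^2)$ |
| Dorfman et al. (2024) | sublinearly many switches | homogeneous | none |
| This work | transient, sublinearly many switches | arbitrary | $\Theta(\delta\rho L\Delta)$ |

### 2.2 Related Work

**Heterogeneity with static faults.** Tight floors and rates under bounded heterogeneity appear in Karimireddy et al. (2022), Allouah et al. (2023) and Shi et al. (2025). Gaucher et al. (2026) accelerate static robust learning with an inexact extragradient method. Their floor also depends on heterogeneity.

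**Changing faults.** Besides Dorfman et al. (2024), the closest work is that of Turan et al. (2022). They combine robust aggregation over time with normalized steps, for Markovian faults and homogeneous data. Malinovsky et al. (2023) clip gradient differences in order to survive Byzantine majorities. Our estimator draws on both ideas, on centered clipping (Karimireddy et al., 2021), and on the anchor points of SVRG (Johnson and Zhang, 2013). Gu et al. (2021) use stored gradients in place of unavailable, honest workers.

**Inexact acceleration.** Our convex method combines the extragradient scheme of Monteiro and Svaiter (2013) with recursive regularization (Allen-Zhu, 2018). Its error analysis follows Schmidt et al. (2011). Jambulapati et al. (2021) study acceleration with gradient errors proportional to a distance.

**Interactive coding.** Jain et al. (2015) and Hoza and Schulman (2016) show that, with a separate error budget for each party or link, black-box compilers for general multiparty protocols cannot tolerate a constant error rate. Our schedule of faults exploits the same weakness of sequential computation. The hard instances combine pointer chasing (Nisan and Wigderson, 1991) with chain functions (Arjevani and Shamir, 2015; Carmon et al., 2020).

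## 3 Warm-up: Non-Convex Robustness with Anchors

### 3.1 Motivation

Without a bound on heterogeneity, comparing one worker with another reveals nothing. We therefore compare each worker with itself.

Repeating a query $y$ for somewhat more than $2\rho T$ rounds reveals every $\nabla f_i(y)$, up to noise. The server can afford this only about $1/\rho$ times. However, smoothness then confines $\nabla f_i(x)$ to a ball of radius $L\|x-y\|$, which limits the size of any later lie.

### 3.2 Anchored Gradient Estimation

We use two primitives.

* **Anchor$(y)$.** Broadcast $y$ for $N_0:=\lceil(2+\chi)\rho T\rceil$ rounds. Let $c_i$ be a geometric median of the $N_0$ messages of worker $i$.
* **Query$(x_t)$.** Broadcast $x_t$ once. With $y$ the latest anchor and $\tau:=\sigma/\sqrt\delta$, return
$$g_t=\frac1m\sum_{i=1}^m\Pi_{\mathbb B(c_i,\;L\|x_t-y\|+\tau)}(g_{t,i}).$$

**Lemma 3.1.** *Assume (i′) and (ii), and let $\beta:=160\sigma\sqrt\delta/\chi^2$. Suppose the primitives are called on a fixed timetable. Then there are $\beta_t\ge0$ such that every query satisfies*

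$$\|g_t-\nabla f(x_t)\|\le2\delta_tL\|x_t-y\|+\beta_t,\tag{1}$$

*and $\sum_t\beta_t\le\beta T$ with probability at least $0.9$.*

A bound on the number of switches lets us reduce the noise. We group the rounds into *blocks* of length $\ell:=\max\{1,\lfloor\chi\delta T/(8S)\rfloor\}$. Within a block, the server repeats one query and averages each worker's messages.

**Lemma 3.2.** *Viewed as rounds, the blocks form a problem that satisfies Assumption 2.1, (i′) and (ii). Its parameters $T',\sigma',\delta',\rho'$ and $\chi'=\chi/2$ obey*

$$\delta\le\delta'\le2\delta,\qquad \rho'\le2\rho,\qquad \frac1{T'}\lesssim\frac1T+\frac\delta S,\qquad \delta'\sigma'^2\lesssim\nu\sigma^2 .$$

### 3.3 Convergence

> **Algorithm 1.** Start from $x=0$. In each of $K$ epochs:
> 1. Call Anchor$(x)$.
> 2. Repeat $n$ times: set $g\gets\text{Query}(x)$ and $x\gets x-\eta\,g/\|g\|$. If $g=0$, use any unit vector as the direction.
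>
> Output one of the $Kn$ queried points uniformly at random.

**Theorem 3.3.** *Let $S\ge1/\rho$. Run Algorithm 1 on blocks, with the parameters of Appendix A. Then, with probability at least $3/4$,*

$$\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{T}+\nu\sigma^2+\delta\rho L\Delta .$$

An adversary with fewer switches is covered by taking $S=\lceil1/\rho\rceil$.

*Proof Sketch.* If each epoch travels a distance $R$, normalized descent gives an average gradient norm of about $\Delta/(KR)+\delta LR$. We take $K\asymp1/\rho$ and balance the two terms. Appendix A has the full proof. ∎

## 4 Convex Robustness with Verified Momentum

Suppose we fed anchored gradients directly to an accelerated method. An epoch may move a distance of about $\rho D$, so the gradient error is about $\delta\rho LD$. The usual analysis then gives error $\delta\rho LD^2$, which is too large by a factor $1/\rho$.

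To recover this factor, we use queries far from the anchor only to *propose* a proximal point. We then place a second anchor at the proposal, where the first term of (1) vanishes. The verified gradient is used both to test the proposal and to update the momentum.

> **Algorithm 2.** Start from $\bar x=z=0$ and $k=0$, and let $r=D/K^2$. In each of $K$ epochs:
> 1. Set $a=\frac{k+1}{2\lambda}$, $A=\frac{k(k+1)}{4\lambda}$ and $y=\frac{A\bar x+az}{A+a}$.
> 2. Call Anchor$(y)$ and compute $p=\text{Prox}(y)$. This approximately minimizes $f+\frac\lambda2\|\cdot-y\|^2$ using $Jn$ queries (Appendix B.2).
> 3. Call Anchor$(p)$. Let $v$ be the average of $n$ calls to Query$(p)$.
> 4. If $\|v+\lambda(p-y)\|\le\frac\lambda2(\|p-y\|+r)$, *accept*: set $\bar x\gets p$, $z\gets\Pi_{\mathbb B(0,D)}(z-av)$ and $k\gets k+1$.
>
> Output $\bar x$.

If not even one epoch fits in $T$ rounds, we use a single anchor instead (Appendix B.3).

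**Theorem 4.1.** *Let $S\ge1/\rho$ and consider the convex class. Run Algorithm 2 on blocks, with the parameters of Appendix B. Then, with probability at least $3/4$,*

$$f(\hat x)-f(x^*)\lesssim J^2\frac{LD^2}{T^2}+J\sqrt\nu\,\sigma D+J\delta\rho^2LD^2 .$$

*If $\sigma=0$, $T\ge J/(\delta\rho)$ and (i) holds, a variant of the algorithm attains error $\lesssim\delta\rho^2LD^2$.*

*Proof Sketch.* For $\lambda$ of order $J\delta L$, the regularizer dominates the error (1) in every epoch that is not unusually corrupted. Hence at least half of the epochs are accepted. Each accepted epoch is a valid accelerated proximal step, regardless of how its proposal was found. The final error is $O(\lambda D^2/K^2)$, with $K$ of order $1/\rho$. Appendix B has the full proof. ∎

**When some workers never recover.** The two kinds of fault can be handled together.

**Corollary 4.2.** *Suppose that, in addition, $\delta_0m$ workers are Byzantine throughout, where $\delta_0\le\min\{\delta,1/4\}$. Suppose also that $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. With the modified Query of Appendix C, the displayed bounds of Theorems 3.3 and 4.1 hold with the additional terms $\delta_0\zeta^2$ and $J\sqrt{\delta_0}\,\zeta D$, respectively.*

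## 5 Optimality

We prove the floors in a model that is far more generous to the algorithm. In a *$b$-bit protocol*, each worker knows its function exactly, has unlimited computing power, and sees all earlier messages. It sends an arbitrary $b$-bit message in each round. A faulty worker is merely *silent*, and it keeps listening.

**Theorem 5.1.** *Let $k=\lceil1/\rho\rceil$. There is a fixed $(\delta,\rho,1)$-schedule of silences and a dimension $d=O\big(k^4(k+\log(mTb))\big)$ with the following property. For every randomized $b$-bit protocol, there are a non-convex instance and a convex instance on which, respectively,*

$$\|\nabla f(\hat x)\|^2\gtrsim\delta\rho L\Delta\qquad\text{and}\qquad f(\hat x)-f(x^*)\gtrsim\delta\rho^2LD^2$$

*with probability at least $3/4$. For a suitable $d$, the same bounds hold in the gradient model of Section 2 with $\sigma=0$.*

For fixed $\rho$, the total communication $mTb$ may thus be exponential in $d$. Some limit on communication is necessary. Otherwise each worker could send its whole function in every round, and a majority vote would recover $f$.

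*Proof Sketch.* The solution lies at the end of a hidden chain with $k$ links. Link $j$ is held by a separate group of about $\delta m$ workers and is concealed among many decoys. The group can recognize its link only after link $j-1$ has been revealed. At that moment the adversary silences it for $\rho T$ rounds. Time runs out before the last link is revealed. Appendix D has the full proof. ∎

The noise terms are also necessary. The argument is the standard one for contaminated samples. Like the lower bound of Karimireddy et al. (2021), it needs logarithmically many Byzantine workers.

**Proposition 5.2.** *Assume*

$$\delta m\ge\ln(3T)\qquad\text{and}\qquad\min\{S,\rho T\}\ge\ln(3m).\tag{2}$$

*For every algorithm in the gradient model, some instance and adversary force, with probability at least $0.4$, error $\gtrsim\min\{L\Delta,\nu\sigma^2\}$ in the non-convex class. The corresponding bound in the convex class is $\min\{LD^2,\sqrt\nu\,\sigma D\}$.*

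Let $\mathcal R_{\rm nc}$ and $\mathcal R_{\rm cvx}$ be the smallest errors that can be guaranteed in the gradient model with probability $3/4$. The guarantee must hold in every dimension and against every $(\delta,\rho,S)$-adversary.

**Corollary 5.3 (Minimax rates).** *Let $S\ge1/\rho$, and assume (2) if $\sigma>0$. Then*

$$\mathcal R_{\rm nc}\asymp\min\Big\{L\Delta,\ \frac{L\Delta}T+\nu\sigma^2+\delta\rho L\Delta\Big\},$$

*and, up to a factor $J^2$,*

$$\mathcal R_{\rm cvx}\asymp\min\Big\{LD^2,\ \frac{LD^2}{T^2}+\sqrt\nu\,\sigma D+\delta\rho^2LD^2\Big\}.$$

*Proof.* For the upper bounds, use Theorems 3.3 and 4.1, or output $0$. For the lower bounds, combine Theorem 5.1, Proposition 5.2, and the classical fault-free bounds, which Appendix D.5 rederives. ∎

As an example, let $\sigma=0$. Suppose the only restriction is that each worker is Byzantine in at most $B\le T/3$ rounds, and that $m\ge T/B$. Then $\delta\asymp\rho=B/T$, and the two rates become

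$$L\Delta\Big(\frac1T+\frac{B^2}{T^2}\Big)\qquad\text{and}\qquad LD^2\Big(\frac1{T^2}+\frac{B^3}{T^3}\Big).$$

The fault-free rate therefore survives exactly up to $B\asymp T^{1/2}$ in the non-convex case. In the convex case the threshold is $B\asymp T^{1/3}$, up to logarithms.

## 6 Conclusion and Future Work

With transient faults, robust learning needs no assumption on heterogeneity. An error floor remains, and it is set by how long the adversary can hold a worker. Neither local computation nor longer messages of subexponential size can lower it.

We leave three questions open. The first is whether the logarithms in the convex rate can be removed in general. The second is whether one can adapt to an unknown $\rho$. The third is the exact floor when faults are transient and heterogeneity is also small, since our hard instances are strongly heterogeneous.

## Appendix Outline

Appendix A analyzes the estimator and the non-convex method. Appendix B analyzes the convex method. Appendix C adds permanent faults. Appendix D proves the lower bounds.

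## A Anchors and the Non-Convex Case

### A.1 Proof of Lemma 3.1

Let $\xi_{t,i}=\tilde g_{t,i}-\nabla f_i(x_t)$. This is defined for every worker, Byzantine or not.

During an anchor at $y$, the honest rounds of worker $i$ outnumber its Byzantine rounds by at least $N_0-2\rho T\ge\chi N_0/3$. Put $v=\nabla f_i(y)$. For a message $z$, the difference $\|z-c_i\|-\|z-v\|$ is at least $\|c_i-v\|-2\|z-v\|$, and it is also at least $-\|c_i-v\|$.

These differences sum to at most zero, since $c_i$ is a geometric median. Using the first bound for honest messages and the second for the rest gives

$$\|c_i-\nabla f_i(y)\|\le\frac6{\chi N_0}\sum_{s\in\text{anchor}}\|\xi_{s,i}\|.\tag{3}$$

Hence $w_{t,i}:=\xi_{t,i}+\nabla f_i(y)-c_i$ satisfies $\mathbb E\|w_{t,i}\|^2\le49\sigma^2/\chi^2$.

By smoothness, $\|\tilde g_{t,i}-c_i\|\le L\|x_t-y\|+\|w_{t,i}\|$. So the projection moves $\tilde g_{t,i}$ by at most $(\|w_{t,i}\|-\tau)_+$. Replacing $\tilde g_{t,i}$ by a Byzantine message changes the projection by at most the diameter of the ball. Thus (1) holds with

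$$\beta_t=\Big\|\frac1m\sum_i\xi_{t,i}\Big\|+2\delta_t\tau+\frac1m\sum_i(\|w_{t,i}\|-\tau)_+ .$$

If $\sigma=0$, then $\beta_t=0$. Otherwise, use $1/m\le\delta$, (i′) and $(s-\tau)_+\le s^2/(4\tau)$ to get $\mathbb E\sum_t\beta_t\le16T\sigma\sqrt\delta/\chi^2$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $c=\chi/8$. If $\ell=1$, then $\delta<2S/(cT)$, so $\delta\lesssim\nu$ and the original parameters work.

Otherwise $c\delta T/(2S)\le\ell\le c\delta T/S$. We have $\sigma'^2=\sigma^2/\ell$ and $T'=\lfloor T/\ell\rfloor\ge(1-c)T/\ell$.

Call a worker Byzantine in a block if it is Byzantine in some round of that block. A worker with $B_i$ Byzantine rounds has at most $B_i/\ell+2S\le(B_i+2c\delta T)/\ell$ Byzantine blocks. Recall that $\delta\le\rho$, and note that $\frac{1+2c}{1-c}\le1+\frac\chi2$. So (i′) and (ii) hold with

$$\delta'=(1+\chi/2)\delta,\qquad\rho'=(1+\chi/2)\rho\le(1-\chi/2)/2 .$$

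The remaining two claims follow from the bounds on $\ell$. ∎

### A.3 Conventions for the upper bounds

When $S\ge1/\rho$, we have $\delta/S\le\delta\rho$. Also $J\delta\lesssim1$. By Lemma 3.2, it is therefore enough to prove the displayed bounds of Theorems 3.3 and 4.1 without blocks, under (i′) and (ii), with $\delta$ in place of $\nu$.

If $T<4/\chi$, we output $0$, whose error is at most $2L\Delta$ or $LD^2/2$. Otherwise,

$$N_0\le3\rho T+1\qquad\text{and}\qquad T-N_0\ge\chi T/4 .\tag{4}$$

We work on the event $\sum_t\beta_t\le\beta T$.

### A.4 Proof of Theorem 3.3

Take $K=\max\{1,\lfloor T/(2N_0)\rfloor\}$, $n=\lfloor T/K\rfloor-N_0$ and $N=Kn$. If $T\ge2N_0$, then $N\ge T/4$. Otherwise $K=1$, and (4) applies. In both cases $N\ge\chi T/4$ and $1/K\le4N_0/T\lesssim\rho+1/T$.

Write $e_t=g_t-\nabla f(x_t)$. Since $\langle\nabla f(x_t),g_t/\|g_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, each step decreases $f$ by at least

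$$\eta\|\nabla f(x_t)\|-2\eta\|e_t\|-L\eta^2/2 .$$

Every query lies within distance $n\eta$ of its anchor. So (1) gives $\sum_t\|e_t\|\le2\delta TLn\eta+\beta T$. Summing over the $N$ steps,

$$\frac1N\sum_t\|\nabla f(x_t)\|\le\frac\Delta{N\eta}+\Lambda\eta+\frac{2\beta T}N,\qquad\Lambda:=L\Big(1+\frac{4\delta T}K\Big).$$

Choose $\eta=\sqrt{\Delta/(N\Lambda)}$. The right side is then $\lesssim\sqrt{L\Delta(1/T+\delta\rho)}+\sigma\sqrt\delta$. With probability at least $0.9$, the gradient norm at the output is at most ten times this average. ∎

## B The Convex Case

### B.1 Accelerated descent with errors

Let $h$ be convex and $H$-smooth, with a global minimizer $x^\circ$ in a closed convex set $\mathcal K$. The routine $\text{AGD}(h,p,H,n)$ starts from $\bar x_0=z_0=p\in\mathcal K$. With $a_s=\frac s{2H}$ and $A_s=\frac{s(s+1)}{4H}$, it computes, for $s=1,\dots,n$,

$$x_s=\frac{A_{s-1}\bar x_{s-1}+a_sz_{s-1}}{A_s},\qquad z_s=\Pi_{\mathcal K}\big(z_{s-1}-a_s(\nabla h(x_s)+e_s)\big),\qquad \bar x_s=\frac{A_{s-1}\bar x_{s-1}+a_sz_s}{A_s},$$

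where $e_s$ is the gradient error. It returns $\bar x_n$.

**Lemma B.1.** *Let $\Phi_s=A_s(h(\bar x_s)-h(x^\circ))+\frac12\|z_s-x^\circ\|^2$. For $s\le n$,*

$$\Phi_s\le\Phi_{s-1}+a_s\|e_s\|\|z_s-x^\circ\|,\qquad\sqrt{2\Phi_s}\le\|p-x^\circ\|+\frac nH\sum_{s'\le s}\|e_{s'}\| .$$

*Proof.* We have $A_s(\bar x_s-x_s)=a_s(z_s-z_{s-1})$ and $Ha_s^2\le A_s$. Smoothness and convexity at $x_s$ therefore give

$$A_sh(\bar x_s)\le A_{s-1}h(\bar x_{s-1})+a_sh(x^\circ)+a_s\langle\nabla h(x_s),z_s-x^\circ\rangle+\tfrac12\|z_s-z_{s-1}\|^2 .$$

The projection step gives

$$2a_s\langle\nabla h(x_s)+e_s,z_s-x^\circ\rangle\le\|z_{s-1}-x^\circ\|^2-\|z_s-x^\circ\|^2-\|z_s-z_{s-1}\|^2 .$$

Combining these proves the first claim. Since $\|z_s-x^\circ\|\le\sqrt{2\Phi_s}$, it implies $\sqrt{2\Phi_s}\le\sqrt{2\Phi_{s-1}}+2a_s\|e_s\|$, and the second claim follows. ∎

### B.2 The proximal routine

Let $Q=240^2$ and $\mu_j=2^{j-1}\lambda$. The routine $\text{Prox}(y)$ starts from $p_0=y$ and $h_1=f+\frac\lambda2\|\cdot-y\|^2$. For $j=1,\dots,J$, it sets

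$$p_j=\text{AGD}\big(h_j,\;p_{j-1},\;\mu_jn^2/Q,\;n\big),\qquad h_{j+1}=h_j+\tfrac{\mu_j}2\|\cdot-p_j\|^2 .$$

Here $\mathcal K=\mathbb R^d$, and Query supplies the gradients of $f$. The routine returns $p=p_J$.

**Lemma B.2.** *Let $n\ge Q$ and $\lambda\ge\max\{\delta L,\,2QL/n^2\}$. Suppose the queries of Prox have errors $\|e_t\|\le\theta_t(\|x_t-y\|+r)$, where $\frac1n\sum_t\theta_t\le\lambda/(9Q)$. Then*

$$\|\nabla f(p)+\lambda(p-y)\|\le\tfrac\lambda4(\|p-y\|+r).$$

*Proof.* The function $h_j$ is $\mu_j$-strongly convex and $(L+\mu_j)$-smooth. The assumptions give $L+\mu_j\le\mu_jn^2/Q$ and $\mu_J\ge L$.

Let $x_j^\circ$ minimize $h_j$. Put $d_j=\|p_j-x_j^\circ\|$ for $j\ge1$, and $d_0=R:=\|y-x_1^\circ\|$. Comparing the values of $h_{j+1}$ at $x^\circ_{j+1}$ and at $x^\circ_j$ shows that $\|p_j-x^\circ_{j+1}\|\le d_j$.

**One stage.** Let $E_j$ be the average error norm in stage $j$, and set $\varphi_j=d_{j-1}+QE_j/\mu_j$. By Lemma B.1, all points of stage $j$ lie within $\varphi_j$ of $x_j^\circ$. Since $A_n\ge Q/(4\mu_j)$, strong convexity gives $d_j\le\varphi_j/120$. Hence $\Sigma:=\sum_j\mu_j\varphi_j$ satisfies

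$$\Sigma\le\lambda R+\Sigma/60+Q\sum_jE_j .$$

**The errors stay small.** Suppose for the moment that

$$Q\sum_jE_j\le\lambda(R+r).\tag{5}$$

Then $\Sigma\le4\lambda(R+r)$, and every query lies within $2\sum_j\varphi_j\le8(R+r)$ of $y$.

We prove (5) by induction over the queries. Assume it holds when only the errors before query $t$ are counted. The points up to query $t$ coincide with those of a run in which all errors from $t$ onward vanish. They therefore lie within $8(R+r)$ of $y$. So $\|e_s\|\le9\theta_s(R+r)$ for all $s\le t$, and (5) still holds when $e_t$ is counted.

**The final gradient.** We have

$$\nabla h_1(p)=\nabla h_J(p)-\sum_{j<J}\mu_j(p-p_j).$$

The first term has norm at most $2\mu_Jd_J$. Also $\|p_i-p_{i-1}\|\le d_i+d_{i-1}$, so $\|p-p_j\|\le2\sum_{i\ge j}d_i$. Since $\sum_{j\le i}\mu_j\le2\mu_i$,

$$\|\nabla h_1(p)\|\le6\sum_{i=1}^J\mu_id_i\le\frac\Sigma{20}\le\frac{\lambda(R+r)}5 .$$

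Substitute $R\le\|p-y\|+\|\nabla h_1(p)\|/\lambda$ and rearrange. ∎

### B.3 Proof of Theorem 4.1

Set $n=\lceil N_0/J\rceil+Q$. An epoch takes $P=2N_0+(J+1)n$ rounds. We have $P\le4Jn$ and $P\lesssim\rho T+J$. Let $K=\lfloor T/P\rfloor$, and suppose first that $K\ge1$. Then $T\le8KJn$ and $1/K\lesssim\rho+J/T$. Choose

$$\lambda=144\,QJ\Big(2\delta L+\frac\beta r\Big)+\frac{2QL}{n^2}.$$

**Half of the epochs are accepted.** By (1), the errors have the form required in Lemma B.2, with $\theta_t=2\delta_tL+\beta_t/r$. For each epoch, let $\Theta=\frac1n\sum_t\theta_t$, where the sum runs over its queries. Then

$$\sum_{\rm epochs}\Theta\le\frac Tn\Big(2\delta L+\frac\beta r\Big)\le\frac{\lambda K}{18Q}.$$

So at least $K/2$ epochs have $\Theta\le\lambda/(9Q)$.

Step 3 queries the anchor point itself. Hence $e:=v-\nabla f(p)$ satisfies $\|e\|\le r\Theta$ in every epoch. Together with Lemma B.2, this shows that each epoch with $\Theta\le\lambda/(9Q)$ is accepted. It also gives

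$$\sum_{\rm epochs}\|e\|\le r\lambda K=\lambda D/K.\tag{6}$$

**Accepted epochs make progress.** Let $\Psi=A(f(\bar x)-f(x^*))+\frac12\|z-x^*\|^2$. A rejected epoch leaves $\Psi$ unchanged. In an accepted epoch, write $u=p-y$ and $A'=A+a$. We have

$$A'p-A\bar x-ax^*=A'u+a(z-x^*),\qquad\lambda a^2\le A'.$$

Convexity at $p$ and the update of $z$ give

$$\Psi'-\Psi\le A'\Big(\langle v,u\rangle+\frac{\|v\|^2}{2\lambda}\Big)+A'\|e\|\|u\|+2aD\|e\| .$$

The bracket equals $\frac1{2\lambda}\|v+\lambda u\|^2-\frac\lambda2\|u\|^2$. By the acceptance test, this is at most $\frac\lambda4(r^2-\|u\|^2)$. Using $\|e\|\|u\|\le\frac\lambda4\|u\|^2+\frac1\lambda\|e\|^2$, we get

$$\Psi'-\Psi\le A'\Big(\frac{\lambda r^2}4+\frac{\|e\|^2}\lambda\Big)+2aD\|e\| .$$

Now $A'\le K^2/(2\lambda)$, $2a\le K/\lambda$ and $\sum\|e\|^2\le(\sum\|e\|)^2$. By (6), the final value of $\Psi$ is at most $(\frac12+\frac18+\frac12+1)D^2\le3D^2$. The final value of $A$ is at least $K^2/(16\lambda)$. Therefore

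$$f(\bar x)-f(x^*)\le\frac{48\lambda D^2}{K^2}\lesssim\frac{J\delta LD^2}{K^2}+J\beta D+\frac{LD^2}{(nK)^2}.$$

The claimed bound follows from $1/K\lesssim\rho+J/T$, $nK\ge T/(8J)$ and $J\delta\lesssim1$.

**The case $K=0$.** Here $\rho+J/T\gtrsim1$. Call Anchor$(0)$ and run $\text{AGD}(f,0,L,N)$ with $N=T-N_0$ and $\mathcal K=\mathbb B(0,D)$. By Lemma B.1, (1) and (4), the error is at most

$$\frac{2LD^2}{N^2}+\frac{4D}N\sum_t\|e_t\|\lesssim\frac{LD^2}{T^2}+\delta LD^2+\beta D .$$

This suffices, because $\delta\lesssim\delta\rho^2+J^2/T^2$ in this case.

**The noiseless variant.** Let $\sigma=0$, assume (i), and take $\lambda=32\delta L$ and $H=L+\lambda$. Then $G=\text{Query}(x)+\lambda(x-y)$ is within $\frac\lambda{16}\|x-y\|$ of $\nabla h_1(x)$.

Replace Prox by the iteration $x\gets x-G/H$, started at $y$ and stopped once $\|G\|\le\frac\lambda4\|x-y\|$. Before it stops, the gradient error is at most $\|G\|/4$. Each step therefore decreases $h_1$ by at least $\|G\|^2/(4H)\ge\|\nabla h_1(x)\|^2/(7H)$.

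Let $R$ be the distance from $y$ to the minimizer of $h_1$. By strong convexity, $O(J/\delta)$ such steps give $\|\nabla h_1(x)\|\le\lambda R/10$. Then $\|x-y\|\ge0.9R$, and the stopping rule holds.

A single query gives $v=\nabla f(p)$ exactly, so every epoch is accepted. An epoch now takes $\lesssim\rho T$ rounds. The potential argument above, or the case $K=0$, gives error $\lesssim\delta\rho^2LD^2$. ∎

## C Proof of Corollary 4.2

Let $\mathcal G$ be the set of workers that are not permanently faulty, and let $\bar c$ be the mean of $(c_i)_{i\in\mathcal G}$. For $\delta_0\le1/4$, the coordinate-wise trimmed mean $\mathcal A$ satisfies

$$\|\mathcal A(c_1,\dots,c_m)-\bar c\|^2\le O(\delta_0)\cdot\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|c_i-\bar c\|^2$$

(Allouah et al., 2023). We modify Query by adding $\mathcal A(c_1,\dots,c_m)-\frac1m\sum_ic_i$ to its output.

For the analysis, let $c_i'=c_i$ for $i\in\mathcal G$, and $c_i'=\nabla f_i(y)$ otherwise. The modified output is the sum of two terms.

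The first term is the original estimator with centers $c'_i$, applied after translating the messages of the permanent workers. Lemma 3.1 applies to it, with $\delta$ at most doubled.

The second term is $\mathcal A(c_1,\dots,c_m)-\frac1m\sum_ic_i'$. By the display above and Cauchy–Schwarz, its norm is $\lesssim\sqrt{\delta_0}\,V$, where $V^2=\frac1m\sum_i\|c'_i-\nabla f(y)\|^2$. By (3), $\mathbb EV^2\lesssim\zeta^2+\sigma^2$.

Thus Lemma 3.1 holds with $\beta\asymp\sigma\sqrt\delta+\zeta\sqrt{\delta_0}$. Lemma 3.2 applies to the transient faults as before, and the rest of both proofs is unchanged. ∎

## D Lower Bounds

### D.1 A hidden chain

Draw symbols $\pi_0,\dots,\pi_k$ independently and uniformly from $[M]$. For each $j\in[k]$, draw a list $Y_j$ of $q$ independent uniform pairs in $[M]^2$. Then overwrite a uniformly random entry of $Y_j$ with the *link* $(\pi_{j-1},\pi_j)$. The other entries are *decoys*.

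The symbol $\pi_0$ is public. The list $Y_j$ is given to a group $H_j$ of $\alpha m$ workers. Any two groups are equal or disjoint, and $H_j\ne H_{j+1}$. Fix integers $0=t_0<t_1<\dots<t_k$ with $t_k>T$. Group $H_j$ is silent in the rounds $t_{j-1}<t<t_j$.

**Lemma D.1.** *For every $b$-bit protocol, the law of $(\hat x,\pi_k)$ is within total variation distance $2^k\sqrt{mTb/q}$ of the law in which $\pi_k$ is uniform and independent of $\hat x$.*

*Proof.* Fix the protocol's coins, and treat all rounds after $T$ as silent. Let $\mathbb P_j$ be the experiment in which only links $1,\dots,j$ are written into their lists. The true experiment is $\mathbb P_k$.

Let $Z_j=(\pi_0,\dots,\pi_{j-1},(Y_l)_{l\ne j})$. Let $X_j$ denote the messages of $H_j$ in rounds up to $t_{j-1}$, and put $V_j=(Z_j,X_j)$.

Because of the silence of $H_j$, the variable $V_j$ determines all messages before round $t_j$. It also determines the messages of the workers outside $H_j$ in round $t_j$. In particular, $V_j$ determines $X_{j+1}$, and $V_k$ determines $\hat x$.

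Let $\varepsilon_j$ be the total variation distance, under $\mathbb P_j$, between $(V_j,\pi_j)$ and the pair formed by $V_j$ and an independent uniform symbol. Then $\varepsilon_1=0$. We will show that

$$\varepsilon_{j+1}\le2\varepsilon_j+2\sqrt{mTb/q},\tag{7}$$

which implies the lemma.

Under $\mathbb P_j$, the list $Y=Y_{j+1}$ is uniform and independent of $(Z_{j+1},\pi_{j+1})$. Given $(V_{j+1},\pi_{j+1})$, it is therefore uniform on the set $\mathcal Y$ of lists for which $H_{j+1}$ would send $X_{j+1}$ in response to the observed history.

The set $\mathcal Y$ depends only on $\pi_0$, on $X_{j+1}$, on the messages before round $t_j$, and on the other lists of $H_{j+1}$. Those lists do not include $Y_j$. Hence **$\mathcal Y$ is also a function of $V_j$.**

Let $P_Y$ be the empirical distribution of the entries of $Y$, and let $P_{\mathcal Y}$ be its average over $Y\in\mathcal Y$. The density of $\mathbb P_{j+1}$ with respect to $\mathbb P_j$ is $M^2P_Y(\pi_j,\pi_{j+1})$. So the two laws of $(V_{j+1},\pi_{j+1})$ are at distance

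$$\eta_j=\mathbb E_j\big(1-M^2P_{\mathcal Y}(\pi_j,\pi_{j+1})\big)_+ .$$

The integrand is a $[0,1]$-valued function of $(V_j,\pi_j,\pi_{j+1})$. Under $\mathbb P_j$, the symbol $\pi_{j+1}$ is independent of $(V_j,\pi_j)$. Replacing $\pi_j$ by an independent uniform symbol gives

$$\eta_j\le\varepsilon_j+\mathbb E_j\,\mathrm{TV}(P_{\mathcal Y},U),$$

where $U$ is uniform on $[M]^2$.

By convexity of relative entropy and subadditivity of entropy,

$$\mathrm{KL}(P_{\mathcal Y}\|U)\le\frac1q\ln\frac{M^{2q}}{|\mathcal Y|}.$$

The expectation of the logarithm is the conditional entropy of $X_{j+1}$ given $Z_{j+1}$, which is at most $mTb\ln2$. Pinsker's and Jensen's inequalities yield $\eta_j\le\varepsilon_j+\sqrt{mTb/q}$.

Finally, $\pi_{j+1}$ is uniform and independent of $V_{j+1}$ under $\mathbb P_j$. The triangle inequality gives $\varepsilon_{j+1}\le2\eta_j$, which proves (7). ∎

### D.2 From symbols to directions

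Set

$$q=100\cdot4^kmTb,\qquad M=10^8k^2q^2,\qquad\gamma=10^{-9}k^{-2},\qquad R=10\sqrt k .$$

In dimension $d=\lceil5\gamma^{-2}\ln M\rceil$, there are unit vectors $(u_a)_{a\in[M]}$ with $|\langle u_a,u_{a'}\rangle|\le\gamma$ for $a\ne a'$. Random sign vectors have this property with positive probability, by Hoeffding's inequality. Gershgorin's theorem then gives

$$\sum_{a\in I}\langle u_a,x\rangle^2\le1.1\|x\|^2\qquad\text{whenever }|I|\le4000R^2 .\tag{8}$$

It follows that

$$\|x\|\le2R\quad\Longrightarrow\quad\#\{a:\langle u_a,x\rangle\ge1/20\}\le1760R^2 .\tag{9}$$

Write $s_a(x)=\langle u_a,x\rangle$ for $a\ne\pi_0$, and set $s_{\pi_0}\equiv1$.

Call the draw *generic* if all chain and decoy symbols are distinct. This fails with probability at most $(2kq)^2/M<0.01$. Call $x$ a *hit* if $\|x\|\le2R$ and $\langle u_{\pi_k},x\rangle\ge1/2$. By Lemma D.1 and (9), the output is a hit with probability at most $0.1+1760R^2/M<0.11$.

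By averaging, **there is a generic draw on which the output is not a hit with probability at least $3/4$.**

In both constructions below, a worker's function depends only on $\pi_0$ and its own lists. So an optimization protocol induces a protocol to which Lemma D.1 applies. A worker whose lists do not define a valid function sends a default message. From now on, the draw is generic.

### D.3 Convex instances

For a group $H$, define

$$\mathcal K_H=\Big\{x\in\mathbb B(0,R):\ s_a(x)-s_{a'}(x)\le\tfrac1{4k}\ \text{ for all pairs $(a,a')$ in the lists of }H\Big\}.$$

The function $F_H=\frac12\operatorname{dist}(\cdot,\mathcal K_H)^2$ is convex and $1$-smooth. Let $F=\sum_HF_H$, where the sum runs over distinct groups.

The point $x^\circ=\sum_{j=1}^ku_{\pi_j}$ satisfies $\|x^\circ\|^2\le2k$. The value $s_a(x^\circ)$ is within $k\gamma$ of $1$ for chain symbols, and within $k\gamma$ of $0$ for decoy symbols. So $x^\circ$ lies in every $\mathcal K_H$, and $F(x^\circ)=0$.

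**Lemma D.2.** *If $x$ is not a hit, then $F(x)\ge1/(71k)$.*

*Proof.* This is clear if $\|x\|>2R$. Otherwise $s_{\pi_k}(x)<1/2$. The violations

$$v_j=\Big(s_{\pi_{j-1}}(x)-s_{\pi_j}(x)-\frac1{4k}\Big)_+$$

then sum to at least $1/4$, so $\sum_jv_j^2\ge1/(16k)$.

Let $x'=\Pi_{\mathcal K_H}(x)$. If $H_j=H$, then

$$v_j\le|s_{\pi_{j-1}}(x)-s_{\pi_{j-1}}(x')|+|s_{\pi_j}(x)-s_{\pi_j}(x')| .$$

The links of one group share no symbols. So (8) gives $\sum_{j:H_j=H}v_j^2\le2.2\|x-x'\|^2=4.4F_H(x)$. Summing over the groups proves the claim. ∎

Put $\varsigma=D/\sqrt{2k}$. Give each worker in $H$ the function $L\varsigma^2F_H(x/\varsigma)$, and give the remaining workers the zero function. This instance belongs to the convex class. Whenever $\hat x/\varsigma$ is not a hit,

$$f(\hat x)-f(x^*)\ge\frac{\alpha LD^2}{142k^2}.\tag{10}$$

### D.4 Non-convex instances

Here we must ensure that the decoys create no spurious stationary points. Let $\epsilon=10^{-3}$. Fix nondecreasing $C^2$ functions $\psi$ and $\phi$ such that:

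* $\psi=0$ on $(-\infty,1/20]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le1.1$;
* $\phi=0$ on $(-\infty,-2\epsilon]$, and $\phi$ is constant on $[1+\epsilon,\infty)$;
* $\phi'(t)\le(t+2\epsilon)_+$ for all $t$, and $\phi'(t)\ge t+\epsilon$ for $t\le1$.

Then $\phi'\le1.003$, $\phi\le0.51$ and $\phi(t)\le1.003(|t|/2+\epsilon)$. For $s\ge1/20$, we also have $\psi(s)\le1.1s$ and $\epsilon s\le0.02s^2$. Hence

$$s\psi'(s)\phi(t)+t\psi(s)\phi'(t)\le1.1033\,s\,(1.5|t|+\epsilon)\le0.85(s^2+t^2).\tag{11}$$

Fix a nonincreasing $C^2$ cutoff $\vartheta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$W_H(x)=\sum_{(a,a')\text{ in the lists of }H}\psi(s_a(x))\,\phi(s_{a'}(x)),\qquad W=\sum_HW_H,$$

$$F(x)=\tfrac12\|x\|^2-\vartheta(\|x\|/R)\,W(x).$$

Call a pair $(a,a')$ *active* at $x$ if $s_a(x)>1/20$. Only active pairs contribute to $W$ and its first two derivatives. By (9), at most $1760R^2+1$ pairs are active at any point of $\mathbb B(0,2R)$, so (8) applies to their symbols.

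On this ball we therefore have $W=O(R^2)$, $\|\nabla W_H\|=O(R)$ and $\|\nabla^2W_H\|=O(1)$. The cutoff $\vartheta(\|x\|/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Thus $\vartheta(\|x\|/R)W_H(x)$ is $O(1)$-smooth on $\mathbb R^d$, and $F(0)-\inf F\le C_0k$ for an absolute constant $C_0$.

**Lemma D.3.** *If $x$ is not a hit, then $\|\nabla F(x)\|\ge\epsilon/2$.*

*Proof.* If $\|x\|>2R$, then $\nabla F(x)=x$.

Next let $R\le\|x\|\le2R$. Each link contributes at most $2$ to $\langle x,\nabla W(x)\rangle$. The active decoys share no symbols, so by (11) and (8) they contribute at most $0.935\|x\|^2$ in total. The derivative of the cutoff contributes a nonnegative term to $\langle x,\nabla F(x)\rangle$. Therefore

$$\langle x,\nabla F(x)\rangle\ge0.065\|x\|^2-2k\ge0.045\|x\|^2,$$

which gives $\|\nabla F(x)\|\ge0.45$.

Finally let $\|x\|<R$, so that $s_{\pi_k}(x)<1/2$. Let $j\ge1$ be the first index with $s_{\pi_j}(x)<1$. Then $\psi(s_{\pi_{j-1}}(x))=1$.

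The vector $\nabla W(x)$ is a nonnegative combination of the $u_a$, whose coefficients sum to at most $4000R^2$. The coefficient of $u_{\pi_j}$ is at least $\phi'(s_{\pi_j}(x))\ge s_{\pi_j}(x)+\epsilon$. Hence

$$\langle u_{\pi_j},\nabla F(x)\rangle\le-\epsilon+4000R^2\gamma\le-\epsilon/2 .\qquad∎$$

Give each worker in $H$ the function $\frac\alpha2\|x\|^2-\vartheta(\|x\|/R)W_H(x)$, and give the remaining workers $\frac\alpha2\|x\|^2$. These functions are $L_0$-smooth for an absolute constant $L_0$, and their average is $\alpha F$.

Rescale each function $g$ to $\frac L{L_0}\varsigma^2g(x/\varsigma)$, where $\varsigma^2=L_0\Delta/(C_0\alpha Lk)$. The resulting instance belongs to the non-convex class. Whenever $\hat x/\varsigma$ is not a hit,

$$\|\nabla f(\hat x)\|^2\ge\frac{\epsilon^2}{4C_0L_0}\cdot\frac{\alpha L\Delta}k .\tag{12}$$

### D.5 Proof of Theorem 5.1

**The schedule.** Take $k=\lceil1/\rho\rceil$, so that $k\le\min\{m,2/\rho\}$. Take $t_j=j(\lfloor\rho T\rfloor+1)$, so that $t_k>T$. Use $k$ disjoint groups of size $\min\{\delta m,\lfloor m/k\rfloor\}$, which is at least $\delta m/4$.

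At most one group is silent in any round. Each worker is silent during at most one interval, of length at most $\rho T$. So this is a $(\delta,\rho,1)$-schedule. Inequalities (10) and (12), with $\alpha\ge\delta/4$ and $k\le2/\rho$, give the two bounds.

**The gradient model.** On our instances, exact gradients can be communicated with few bits.

In the non-convex case, a worker sends its active pairs when the rescaled query lies in $\mathbb B(0,2R)$. Outside this ball, its gradient is public.

In the convex case, the gradient is determined by $\Pi_{\mathcal K_H}(x)$. Apply Helly's theorem to the constraints of $\mathcal K_H$ together with the open ball around $x$ of radius $\operatorname{dist}(x,\mathcal K_H)$. It shows that $\mathbb B(0,R)$ and at most $d+1$ of the pairs already give the same projection. The worker sends those pairs.

In both cases a message needs $\mathrm{poly}(k)\log^2(mTb)$ bits, which is at most $b$ once $b$ is large. A silent worker is read as sending the zero vector. Every gradient algorithm can thus be simulated by a $b$-bit protocol on these instances. ∎

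**The fault-free terms.** Take $k=T+1$ and $t_j=j$, so that nobody is silent. Give the odd and the even links to two disjoint groups of $\lfloor m/2\rfloor$ workers. Then (10) and (12) give the lower bounds $LD^2/T^2$ and $L\Delta/T$ used in Corollary 5.3.

### D.6 Proof of Proposition 5.2

Let $\omega=\nu/100$ and $p=\omega/(1-\omega)$, and choose a uniformly random sign. All workers hold the one-dimensional function $f_\pm(x)=\frac{L'}2x^2\pm gx$. Their stochastic gradient is $L'x\pm(g/p)Z$, where $Z\sim\mathrm{Bernoulli}(p)$. Its variance is at most $\sigma^2$ if $g\le\sigma\sqrt p$.

The adversary marks each pair $(t,i)$ independently with probability $\omega$, and sends $L'x_t\mp g/p$ on the marked pairs. Each message then equals $L'x_t+g/p$ with probability $\omega$, equals $L'x_t-g/p$ with probability $\omega$, and otherwise equals $L'x_t$. This law does not depend on the sign.

If the marks violate Definition 2.2, the adversary does nothing instead. For $s\ge100N\omega$, the Chernoff bound gives $\mathbb P(\mathrm{Bin}(N,\omega)>s)\le e^{-3s}$. Apply it to every round with $s=\delta m$, and to every worker with $s=\min\{S,\rho T\}$. By (2), a violation has probability at most $2/27$.

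Hence, for one of the two signs, $\pm\hat x\ge0$ with probability at least $\frac12-\frac2{27}>0.4$. On this event,

$$|f_\pm'(\hat x)|\ge g\qquad\text{and}\qquad f_\pm(\hat x)-\min f_\pm\ge\frac{g^2}{2L'} .$$

For the non-convex class, take $L'=L$ and $g=\min\{\sigma\sqrt p,\sqrt{2L\Delta}\}$. For the convex class, take $g=\min\{\sigma\sqrt p,LD\}$ and $L'=g/D$. ∎
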